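# The Exact Cost of Burn-in in Kernel Stein Tests with a Fixed Number of Black-Box Chains per Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Stein test of Kanagawa et al. (2023) compares two latent variable models by running a Markov chain at each of $n$ observations. Every chain must outlast the time $T_n$ at which the bound on its score bias falls to $n^{-1/2}$. We determine how far this cost can be reduced by tests that see only the data and the output of at most $J$ independent runs per observation, with $J$ fixed. We assume bounded moments and geometric or summable polynomial convergence. With $bn(\log T_n)^2$ steps in total, the minimax local asymptotic power is that of a Gaussian test with variance
$$\sigma^2+\frac{\tau^2}{(1+V_J)\,b}.$$
Here $\sigma^2$ is the variance with exact scores, $\tau^2$ is the Monte Carlo variance, and $V_J$ is the largest varentropy of a distribution on $J$ points. The lower bound covers adaptive tests. The bound is approached by tests that give a random minority of observations one long run and $J-1$ equal short runs.

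## 1 Introduction

Latent variable models usually have intractable marginal densities, which makes them hard to compare. The kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016) needs only the score of the marginal, and this score is a posterior expectation. Kanagawa et al. (2023) used this fact to build a test of relative fit. They estimate the score at each observation by Markov chain Monte Carlo (MCMC) and insert the estimates into a studentized U-statistic.

Each observation has its own posterior, so the test pays for burn-in $n$ times. Monte Carlo noise averages out across observations, but initialization bias need not. The calibration of the test therefore requires a bias of order $o(n^{-1/2})$. If the bias after $t$ steps is bounded by a multiple of $r(t)$, every chain is run beyond
$$T_n=\min\{t:r(t)\le n^{-1/2}\}.$$

One remedy, suggested by those authors, is unbiased MCMC (Glynn and Rhee, 2014; Jacob et al., 2020). Given suitable couplings, it attains the ordinary Monte Carlo rate even for nested expectations (Wang and Wang, 2023). Couplings require access to the inside of the sampler, however. Another remedy is multilevel Monte Carlo (Giles, 2008), or its randomized form (McLeish, 2011; Rhee and Glynn, 2015). Its cost contains the squared number of levels when variance and cost per level balance. That calculation concerns a particular family of estimators, as does the lower bound of Kahalé (2021). It leaves open what an arbitrary test can do with uncoupled chains.

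We answer this question, with the leading constant, for tests that use a fixed number $J$ of black-box runs per observation. Under the moment and convergence conditions of Section 2, the cost per observation falls from $T_n$ to a multiple of $(\log T_n)^2$, and no further. For each multiple, we find the best power that can be guaranteed against alternatives at distance $n^{-1/2}$.

The constant bears on the old choice between one long run and several shorter ones (Whitt, 1991; Gelman and Rubin, 1992; Geyer, 1992). In our problem, $J$ runs of equal length guarantee no more than a single run. Unequal lengths do help, by a factor of one plus the varentropy of the length proportions. Reeb and Wolf (2015) maximized varentropy for other purposes, and their maximizer gives the optimal design. Randomized telescoping is an established device. To our knowledge, the design used here and the matching lower bound are new.

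Section 2 recalls the test and states our assumptions. Section 3 presents the improved test and the lower bound, and Section 4 evaluates the resulting costs. Proofs are in the appendices.

## 2 The kernel Stein test and its samplers

### 2.1 The test statistic

Let $x_1,\dots,x_n$ be i.i.d. from $R$ on $\mathbb R^D$, and let $P,Q$ be latent variable models. Let $z$ collect the latent variables of both models. We stack the marginal scores and the conditional scores as
$$y(x)=(\nabla\log p(x),\nabla\log q(x)),\qquad y(x|z)=(\nabla_x\log p(x|z),\nabla_x\log q(x|z)).$$

Let $k$ be a continuously differentiable reproducing kernel, and let $\mathcal F$ be its Hilbert space of $\mathbb R^D$-valued functions. For $y=(y^p,y^q)\in\mathbb R^{2D}$, define
$$\phi(x,y)=\big(y^pk(x,\cdot)+\nabla_xk(x,\cdot),\ y^qk(x,\cdot)+\nabla_xk(x,\cdot)\big)\in\mathcal F\oplus\mathcal F.$$
On $\mathcal F\oplus\mathcal F$, put $[\phi,\phi']=\langle\phi^p,\phi'^p\rangle-\langle\phi^q,\phi'^q\rangle$. With $\mu=\mathbb E\phi(x,y(x))$,
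$$\Delta:=\mathrm{KSD}^2(P\Vert R)-\mathrm{KSD}^2(Q\Vert R)=[\mu,\mu].$$
The null hypothesis is $\Delta\le0$. Given score estimates $\hat y_i$, the test uses
$$U=\frac1{n(n-1)}\sum_{i\ne j}[\phi(x_i,\hat y_i),\phi(x_j,\hat y_j)],\qquad v=(n-1)\sum_i(U_{-i}-U)^2,\tag{1}$$
where $U_{-i}$ omits observation $i$. It rejects when $\sqrt n\,U>\Phi^{-1}(1-\alpha)\sqrt v$, where $\Phi$ is the standard normal distribution function and $0<\alpha<1$. We will change only the estimates $\hat y_i$.

### 2.2 Assumptions on the samplers

A *run* at $x$ is a Markov chain $z_1,z_2,\dots$ that leaves the two posteriors invariant. Its first state is drawn from the sampler's own initial law, which may depend on $x$. Producing one state counts as one *step*. Write $y_t=y(x|z_t)$ and $\Gamma_x(t,u)=\mathrm{Cov}(y_t,y_{t+u}\mid x)$, and let $\Gamma_x(u)$ be the stationary autocovariance.

Throughout, we fix one of the rates
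$$r(t)=\rho^t\quad(0<\rho<1),\qquad\text{or}\qquad r(t)=(1+t)^{-a}\quad(a>1),$$
and put $\ell_n=\log T_n$. Logarithms are natural. The distributions, samplers, kernel and dimension may depend on $n$.

**Assumption 1.** The following bounds hold with constants independent of $n,t,u$.

(a) We have $k(x,x)+\|\nabla_xk(x,\cdot)\|_{\mathcal F}^2\le C$ for all $x$, and $\mathbb E\|y_t\|^s\le C_s$ for every $s\ge1$.

(b) We have $\mathbb E\big\|\mathbb E[y_t|x]-y(x)\big\|^2\le Cr(t)^2$.

(c) In nuclear norm, $\mathbb E\|\Gamma_x(t,u)\|_*\le Cr(u)$ and $\mathbb E\|\Gamma_x(t,u)-\Gamma_x(u)\|_*\le Cr(t)$.

Part (b) is a mean-square form of the bias condition of Kanagawa et al. Parts (b) and (c) hold, for example, when the scores are uniformly bounded and the samplers converge uniformly in total variation at rate $r$.

Let $f(x)=(\mu^p(x),-\mu^q(x))$. The reproducing property gives
$$[\mu,\phi(x,y+e)]=[\mu,\phi(x,y)]+f(x)^\top e.$$
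The sampling variance and the Monte Carlo variance are
$$\sigma_n^2=4\,\mathrm{Var}\big([\mu,\phi(x,y(x))]\big),\qquad \tau_n^2=4\,\mathbb E\,f(x)^\top\Big\{\Gamma_x(0)+2\sum_{u\ge1}\Gamma_x(u)\Big\}f(x).$$
A sequence of problems is *$(\sigma,\tau)$-regular* if Assumption 1 holds, $\sigma_n\to\sigma>0$ and $\tau_n\to\tau$.

## 3 A test with optimal simulation cost

### 3.1 Problem setup

A *$J$-run test with budget $B_n$* is given the kernel and the data, and takes at most $B_n$ steps. At each step, it picks an observation and either starts a run there or extends an existing one. It then sees the new latent state and its conditional scores. It may start at most $J$ runs per observation, and runs are independent given the data.

All choices may be randomized and may depend on everything seen so far. The test has no other access to the models. In particular, it cannot couple runs or choose their initial states.

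For a probability vector $\nu=(\nu_1,\dots,\nu_J)$, define the *varentropy* and its maximum by
$$V(\nu)=\sum_j\nu_j\log^2\nu_j-\Big(\sum_j\nu_j\log\nu_j\Big)^2,\qquad V_J=\max_\nu V(\nu).$$
We describe power against $\sqrt n\Delta_n\to h>0$ through
$$\Pi(\gamma)=\Phi\Big(\Phi^{-1}(\alpha)+\frac h{\sqrt{\sigma^2+\tau^2/\gamma}}\Big),\qquad\Pi(0)=\alpha.$$
The test with exact scores has limiting power $\Pi(\infty)$.

### 3.2 Estimating scores from runs of unequal length

A *design* consists of a ratio $\beta>1$ and integers $A=A_1\ge\dots\ge A_J\ge1$ with $A\ge2$. For $0\le d<A$, put
$$m_d=\#\{j:A_j>d\},\qquad w_d=m_d(\beta-1)\beta^d.$$
Let $\bar d$ be the $w$-weighted mean of $d$, and set
$$W=\sum_dw_d(d-\bar d)^2,\qquad c_d=\frac{w_d(d-\bar d)}W,\qquad\omega_d=\sum_{d'>d}c_{d'}.$$
The $c_d$ are the weights of a least-squares slope. They satisfy
$$\sum_dc_d=0,\qquad\sum_d\omega_d=\sum_ddc_d=1,\qquad\sum_d\frac{c_d^2}{w_d}=\frac1W.\tag{2}$$
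The *efficiency* of the design is $\mathcal E=W\log^2\beta\big/\sum_j\beta^{A_j}$.

**Lemma 1.** *For each probability vector $\nu$ with positive entries, there are designs whose efficiencies converge to $1+V(\nu)$ and whose proportions $\beta^{A_j}/\sum_{j'}\beta^{A_{j'}}$ converge to $\nu$.*

Define the times $t_l=\lceil\ell_n^{3/2}\beta^l\rceil$ and the blocks $\mathcal B_l=\{t_l+1,\dots,t_{l+1}\}$. Let $L$ be the first index with $t_L\ge T_n\ell_n$.

At *level* $l$, run $j$ has length $t_{l+A_j}$, so $m_d$ runs cover block $\mathcal B_{l+d}$. Let $\bar y_{l,d}$ be the mean of their scores over that block. The contrast
$$C_l=\sum_dc_d\bar y_{l,d}$$
measures the drift of the score against logarithmic time.

Given $\gamma>0$, assign an observation to level $l\in\{0,\dots,L-1\}$ with probability
$$\pi_l=\frac{\gamma L}{Wt_l},$$
independently of everything else. These probabilities sum to $O(\ell_n^{-1/2})$, which is below one for large $n$. An unassigned observation receives a single run of length $t_A$. In either case, let $\bar y_d$ be the mean of the first run over $\mathcal B_d$, and put
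$$\hat y=\sum_{d<A}\omega_d\bar y_d+\sum_{l<L}\frac{\mathbf 1\{\text{level }l\}}{\pi_l}\,C_l.\tag{3}$$

### 3.3 Test procedure

> **Algorithm 1.**
> 1. Draw the levels of all observations. If the runs would exceed the budget, stop without rejecting.
> 2. Simulate the runs and compute each $\hat y_i$ from (3).
> 3. Compute (1), and reject if $\sqrt n\,U>\Phi^{-1}(1-\alpha)\sqrt v$.

**Theorem 1 (Attainable power).** *Fix $J$, suppose that $B_n/(n\ell_n^2)\to b\in(0,\infty]$, and let $0<\gamma<(1+V_J)b$. Choose a design with $\gamma<\mathcal Eb$, as Lemma 1 permits. Then Algorithm 1 passes its budget check with probability tending to one. Along every $(\sigma,\tau)$-regular sequence,*
$$v\overset p\to\sigma^2+\tau^2/\gamma,\qquad\sqrt n\,(U-\Delta_n)/\sqrt v\overset d\to\mathcal N(0,1).$$
*Along such sequences, the test therefore has asymptotic level $\alpha$, and its power tends to $\Pi(\gamma)$ when $\sqrt n\Delta_n\to h>0$.*

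The algorithm does not need to know $\sigma$ or $\tau$.

### 3.4 A matching lower bound

**Theorem 2 (Power envelope).** *Fix $J$ and $\sigma,\tau,h>0$, and suppose that $B_n/(n\ell_n^2)\to b\in[0,\infty)$. Consider $J$-run tests with budgets $B_n$ that have asymptotic level $\alpha$ along every $(\sigma,\tau)$-regular null sequence. There is a $(\sigma,\tau)$-regular sequence with $\sqrt n\Delta_n\to h$ along which*
$$\limsup_{n\to\infty}\Pr(\mathrm{reject})\le\Pi\big((1+V_J)b\big).$$
*Two restrictions give stronger bounds.*

*(a) If the runs started at any one observation always end with equal lengths, the bound is $\Pi(b)$.*

*(b) If every run has fewer than $T_n$ steps, the bound is $\alpha$, for any finite budgets.*

Part (b) shows that a test with one common run length, such as the original test, needs at least $nT_n$ steps to guarantee nontrivial local power.

The hard problems have a Gaussian $R$ of growing dimension and a Gaussian $Q$. Their kernel is the inverse multiquadric with population median bandwidth. Their initialization bias has size $n^{-1/2}$ and fades linearly in $\log t$ until time $T_n$. The score varies unpredictably between observations, so this drift is detected by comparing steps at the same observation. The information in such a comparison is proportional to the variance of $\log t$ over those steps, which leads to $1+V(\nu)$.

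For geometric rates, the obstruction persists for very well-behaved samplers.

**Proposition 1 (Reversible samplers).** *Let $r(t)=\rho^t$. The main assertion and part (a) of Theorem 2 remain true when all sequences are restricted to reversible samplers whose spectral gaps tend to one and whose initial laws have $\chi^2$-divergence $o(1)$ from the posterior, uniformly in $x$.*

### 3.5 Choice of run lengths

For $J\ge2$, Reeb and Wolf (2015) show that
$$V_J=\max_{0<s\le1/2}s(1-s)\log^2\frac{(1-s)(J-1)}s,$$
attained at $\nu=(1-s,\frac s{J-1},\dots,\frac s{J-1})$. Differentiating in $s$ gives
$$1+V_J=\frac{\kappa_J^2}4,\qquad\text{where }\kappa_J>2\text{ solves }\ e^\kappa\,\frac{\kappa-2}{\kappa+2}=J-1.$$
The optimal proportions thus consist of one run that is $e^{\kappa_J}$ times as long as each of the others.

## 4 Examples

Suppose that we accept an asymptotic variance of $(1+\epsilon)\sigma^2$, with $\epsilon>0$ fixed. By Theorems 1 and 2, the threshold number of steps per observation is asymptotic to
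$$\frac{\tau^2}{\epsilon\sigma^2}\cdot\frac{\ell_n^2}{1+V_J}.$$

| Rate | Common run length $T_n$ | $\ell_n^2$ |
|---|---|---|
| $\rho^t$ | $\sim\log n/\{2\log(1/\rho)\}$ | $\sim(\log\log n)^2$ |
| $(1+t)^{-a}$ | $\sim n^{1/(2a)}$ | $\sim(\log n)^2/(4a^2)$ |

In the geometric case, $\rho$ does not enter the leading term except through the sampler's variance $\tau^2$. The effect of the number of runs is as follows.

| $J$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Gain $1+V_J$ | 1 | 1.44 | 1.76 | 2.02 |
| Ratio of long to short length | – | 11.0 | 14.2 | 17.2 |

Four runs in the optimal proportions roughly halve the cost, whereas four equal runs leave it unchanged.

## 5 Conclusion

With a fixed number of black-box runs per observation, and under Assumption 1, a burn-in of $T_n$ steps can be replaced by an average cost of order $(\log T_n)^2$. Both the order and the constant are optimal in the minimax sense.

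The result is asymptotic and the limits may be approached slowly, so we make no claim about savings at moderate $n$. The lower bound does not cover growing $J$, coupled samplers, or classes in which scores can be predicted from neighbouring observations. Guaranteeing local power at constant cost per observation requires some additional access or structure.

## Appendix A. Proofs

We write $T=T_n$ and $\ell=\ell_n$. For both rates, $r$ is summable, $\sqrt n\,r(T\ell)\to0$, and $T=O(n^{1/2-\eta})$ for some $\eta>0$.

### A.1 Proof of Theorem 1

By Assumption 1(a,b), Jensen's inequality and Fatou's lemma, every moment of $y(x)$ is bounded in $n$. Hence $\|\mu\|$ and $\sup_x\|f(x)\|$ are bounded.

**Cost.** We have $L\sim\ell/\log\beta$. The expected number of steps at an observation is therefore
$$O(\ell^{3/2})+(1+o(1))\sum_{l<L}\pi_lt_l\sum_j\beta^{A_j}=(1+o(1))\,\gamma\ell^2/\mathcal E.$$
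Each observation takes $O(T\ell)$ steps, so the total has standard deviation $O(\sqrt nT\ell)=o(n\ell^2)$. Since $\gamma/\mathcal E<b$, Chebyshev's inequality shows that the budget check passes with probability tending to one. We ignore the check from now on.

**Bias.** Let $M_l(x)$ be the conditional expectation of a run's mean over $\mathcal B_l$. Since $\sum_dc_d=0$,
$$\sum_{l<L}\sum_dc_dM_{l+d}=\sum_dc_d\sum_{d'<d}(M_{L+d'}-M_{d'})=\sum_d\omega_d(M_{L+d}-M_d).$$
Thus $\mathbb E[\hat y|x]=\sum_d\omega_dM_{L+d}$. Put $e=\hat y-y(x)$. By (2) and Assumption 1(b),
$$\big\|\mathbb E[e|x]\big\|_{L^2}\le Cr(t_L)=o(n^{-1/2}).\tag{4}$$

**Variance.** Put $\varepsilon_t=y_t-\mathbb E[y_t|x]$. One run contributes $\sum_ta_ty_t$ to $C_l$, where $a_t=c_d/(m_d|\mathcal B_{l+d}|)$ on each block $\mathcal B_{l+d}$ that it covers. These weights have size $O(1/t_l)$, are supported on $O(t_l)$ times after $t_l$, and have at most $A+1$ jumps. For each integer $H\ge1$, Assumption 1(c) gives
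$$\Big|4\,\mathbb E\Big(\sum_ta_tf^\top\varepsilon_t\Big)^2-\tau_n^2\sum_ta_t^2\Big|\le\frac C{t_l}\Big\{\sum_{u>H}r(u)+Hr(t_0)+\frac{H^2}{t_0}\Big\}.$$
The three terms arise from discarding lags above $H$, replacing $\Gamma_x(t,u)$ by $\Gamma_x(u)$, and replacing $a_{t+u}$ by $a_t$. Letting $n\to\infty$ and then $H\to\infty$ shows that the left side is $o(1/t_l)$, uniformly in $l$.

The runs are conditionally independent. By (2), their squared weights sum to
$$\sum_d\frac{c_d^2}{m_d|\mathcal B_{l+d}|}=\frac{1+o(1)}{Wt_l}.$$
Also $\mathbb E\|\mathbb E[C_l|x]\|^2\le Cr(t_l)^2=o(1/t_l)$, because $\sum_dc_d=0$. Consequently, uniformly in $l$,
$$4\,\mathbb E(f^\top C_l)^2=\frac{\tau^2+o(1)}{Wt_l}.$$
Taking traces in Assumption 1(c) likewise gives $\mathbb E\|C_l\|^2\le C/t_l$. It also shows that the first sum in (3) differs from $y(x)$ by $O(t_0^{-1/2})$ in $L^2$.

At most one level is selected, and $\sum_{l<L}1/(Wt_l\pi_l)=1/\gamma$. It follows that
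$$\mathbb E\|e\|^2=O(1),\qquad4\,\mathbb E(f^\top e)^2\to\tau^2/\gamma.\tag{5}$$

**Normality.** The vectors $\phi_i=\phi(x_i,\hat y_i)$ are i.i.d. with bounded second moments. By (4), their mean is $\tilde\mu=\mu+o(n^{-1/2})$. Put $G_i=2[\tilde\mu,\phi_i-\tilde\mu]$. Then
$$U=[\tilde\mu,\tilde\mu]+\frac1n\sum_iG_i+\frac1{n(n-1)}\sum_{i\ne j}[\phi_i-\tilde\mu,\phi_j-\tilde\mu].$$
The first term is $\Delta_n+o(n^{-1/2})$, and the last has second moment $O(n^{-2})$. Up to a constant and a term that vanishes in $L^2$, the variable $G_i$ equals $2[\mu,\phi(x_i,y(x_i))]+2f(x_i)^\top e_i$. By (4), the covariance of these two terms tends to zero. Hence (5) gives $\mathbb EG_i^2\to\sigma^2+\tau^2/\gamma$.

For every $s>2$, we have $\|\phi_i\|_{L^s}\le C_s\max_l\pi_l^{-1}=O(T)$. Therefore, for each $\epsilon>0$,
$$\mathbb E\big[G_i^2\mathbf 1\{|G_i|>\epsilon\sqrt n\}\big]=O(T^sn^{1-s/2})=O(n^{1-s\eta}),$$
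which vanishes when $s>1/\eta$. This is Lindeberg's condition. It gives $\sqrt n(U-\Delta_n)\overset d\to\mathcal N(0,\sigma^2+\tau^2/\gamma)$. By truncation, it also gives $n^{-1}\sum_iG_i^2\overset p\to\sigma^2+\tau^2/\gamma$.

**Jackknife.** Let $\bar\phi_{-i}$ be the mean of the $\phi_j$ with $j\ne i$, and put $F_i=[\phi_i,\bar\phi_{-i}]$. The $F_i$ average to $U$, and $U_{-i}-U=2(U-F_i)/(n-2)$. Thus $v$ is $1+o(1)$ times the empirical variance of the $2F_i$. By independence, $\mathbb E(F_i-[\phi_i,\tilde\mu])^2=O(1/n)$. This empirical variance therefore has the same limit as that of the $G_i$. ∎

### A.2 Proof of Theorem 2

Put $\sigma_0=\sigma/\sqrt2$ and $\tau_0=\tau/\sqrt2$. The null will have $\delta=0$, and the alternative will have $\delta=h/\sqrt{2n}$. For a constant $c\in[0,1]$ chosen below, let
$$g(t)=c+(1-c)\min\{1,(\log t)/\ell\}.$$

**Step 1: a Gaussian experiment.** Suppose that step $t$ of run $j$ at observation $i$ reveals only
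$$Y_{ijt}=\theta_i+\delta g(t)+\tau_0\xi_{ijt},\tag{6}$$
where the $\theta_i\sim\mathcal N(1,\sigma_0^2)$ and $\xi_{ijt}\sim\mathcal N(0,1)$ are all independent.

Fix any final allocation, with $n_i$ steps at observation $i$. Observations with $n_i=0$ contribute nothing below. Let $g_i\in\mathbb R^{n_i}$ list the values $g(t)$ at those steps, and let $\bar g_i$ be their mean. The covariance of the corresponding variables is $\Sigma_i=\sigma_0^2\mathbf 1\mathbf 1^\top+\tau_0^2I$, and
$$g_i^\top\Sigma_i^{-1}g_i=\min_{s\in\mathbb R}\Big\{\frac{s^2}{\sigma_0^2}+\frac{\|g_i-s\mathbf 1\|^2}{\tau_0^2}\Big\}\le\frac{\bar g_i^2}{\sigma_0^2}+\frac{\|g_i-\bar g_i\mathbf 1\|^2}{\tau_0^2}.\tag{7}$$
We have $\bar g_i^2\le c^2+2\log(1+n_i)/\ell$. By concavity of the logarithm,
$$\sum_i\bar g_i^2\le nc^2+\frac{2n\log(1+B_n/n)}\ell=n(c^2+o(1)).$$
Truncating a variable cannot increase its variance. Lemma 2 in Appendix B and Minkowski's inequality therefore give
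$$\sum_i\|g_i-\bar g_i\mathbf 1\|^2\le\frac{(1-c)^2}{\ell^2}\Big(\sqrt{(1+V_J)B_n}+2\sqrt{Jn}\Big)^2=n\{(1-c)^2\gamma_*+o(1)\},$$
where $\gamma_*=(1+V_J)b$. Choose $c=\gamma_*\sigma_0^2/(\gamma_*\sigma_0^2+\tau_0^2)$. Uniformly over allocations,
$$\sum_ig_i^\top\Sigma_i^{-1}g_i\le n\Big\{\frac{\gamma_*}{\gamma_*\sigma_0^2+\tau_0^2}+o(1)\Big\}.\tag{8}$$
By Lemma 3 in Appendix B, every adaptive test of asymptotic level $\alpha$ in (6) has limiting power at most $\Pi(\gamma_*)$.

**Step 2: the models.** Let $N$ be a large integer and let $M\ge N$. Write $x=(x_0,\tilde x)\in\mathbb R\times\mathbb R^N$, and set
$$R=\mathcal N(0,N^{-2})\otimes\mathcal N(0,M^2I),\qquad Q=\mathcal N(1+1/n,1)\otimes\mathcal N(0,M^2I).$$
The model $Q$ has a trivial latent variable. Let $k(x,x')=(1+\|x-x'\|^2/\lambda^2)^{-1/2}$, where $\lambda$ is the median of $\|x-x'\|$ under $R\otimes R$.

Choose $N$ separated intervals of the line, each with standard normal mass $(1-1/N)/N$. Choose a smooth nonnegative partition of unity $\chi_1,\dots,\chi_N$ with bounded derivatives, such that $\chi_j=1$ on interval $j$. Draw a table $\Theta_1,\dots,\Theta_N$ independently from $\mathcal N(1,\sigma_0^2)$, and define
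$$\vartheta(\tilde x)=\sum_j\Theta_j\chi_j(\tilde x_1/M).$$
Take $M=M(N)$ so large that $\|\nabla\vartheta\|_\infty\le1/N$ whenever $\max_j|\Theta_j|\le N$.

The model $P$ has latent variable $z\sim\mathcal N(0,I_T)$. With $\psi^2=1/(1+\tau_0^2)$, its likelihood is
$$\tilde x\mid z\sim\mathcal N(0,M^2I),\qquad x_0\mid\tilde x,z\sim\mathcal N\big(\vartheta(\tilde x)+\delta+\sqrt{1-\psi^2}\,z^1,\ \psi^2\big).$$
Its marginal score in the $x_0$ direction is $S=\vartheta(\tilde x)+\delta-x_0$. Let $\zeta$ be $z$ with its first coordinate replaced by $(z^1+\sqrt{1-\psi^2}\,S)/\psi$. The posterior of $\zeta$ is $\mathcal N(0,I_T)$, and the conditional score is
$$\Big(S+\tau_0\zeta^1,\ \ -\tilde x/M^2-(S+\tau_0\zeta^1)\nabla\vartheta(\tilde x)\Big).\tag{9}$$

The sampler deletes the first coordinate of $\zeta$, shifts the others left, and appends a fresh standard normal variable. This preserves the posterior. The first state has independent coordinates
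$$\zeta^t\sim\mathcal N\big(\delta\{g(t)-1\}/\tau_0,\ 1\big),\qquad t=1,\dots,T.$$
Since $g(t)=1$ for $t\ge T$, the first score coordinate at every time $t$ is
$$\vartheta(\tilde x)-x_0+\delta g(t)+\tau_0\xi_t,\tag{10}$$
with independent standard normal $\xi_t$.

Finally, we change latent coordinates so that the reported states carry no information. Add to $z$ a key $K$, uniform on $\{1,\dots,N\}$ and redrawn at each step. Fix a Borel bijection $\Psi:\mathbb R^T\to[0,1)$, and add independent uniform numbers $O_1,\dots,O_N\in[0,1)$ to the table. Use $(K,\Psi(z)+O_K\bmod1)$ as the latent variable. For a fixed table this is a bijective relabelling, which changes neither the marginal nor the score process.

**Step 3: regularity.** Fix $n$ and let $N\to\infty$. Then $\|x-x'\|^2/(2NM^2)\to1$ in probability, so $k(x,x')\to2^{-1/2}$ in probability. The gradient of $k$ is $O(1/\lambda)$, and the trace of its mixed second derivative is $O(N/\lambda^2)$. Both vanish uniformly.

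By the law of large numbers, in probability over the table, $\mathbb E_R\vartheta\to1$, $\mathrm{Var}_R\vartheta\to\sigma_0^2$ and $\mathbb E_Re^{|\vartheta|}\to\mathbb Ee^{|\Theta_1|}$. The complement of the intervals does not affect these limits: it has mass $1/N$, while $\max_j|\Theta_j|=O_p(\sqrt{\log N})$.

It follows that the exact Stein kernel of $P$ differs from $2^{-1/2}(\vartheta(\tilde x)+\delta)(\vartheta(\tilde x')+\delta)$ by a term that vanishes in $L^2(R\otimes R)$. The Stein kernel of $Q$ tends to $2^{-1/2}(1+1/n)^2$. The first coordinate of $\mu^p(x)$ tends to $2^{-1/2}(1+\delta)$ in $L^2(R)$, and the vector of its other coordinates vanishes. Hence, in probability over the table,
$$\Delta_n\to\frac{(1+\delta)^2-(1+1/n)^2}{\sqrt2},\qquad\sigma_n^2\to(1+\delta)^2\sigma^2,\qquad\tau_n^2\to(1+\delta)^2\tau^2.$$

Call a table *good* if $\max_j|\Theta_j|\le N$, if $\mathbb E_Re^{|\vartheta|}\le1+\mathbb Ee^{|\Theta_1|}$, and if these three quantities are within $n^{-2}$ of their limits for both values of $\delta$. Choose $N=N_n\ge n(n+B_n)^2$ so large that the table is good with probability at least $1-1/n$.

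Consider any sequence of good tables. Assumptions 1(a) and 1(c) follow from (9) and (10). The score bias is at most $2\delta\,\mathbf 1\{t<T\}$. This is at most $\sqrt2\,hr(t)$, because $r(t)>n^{-1/2}$ for $t<T$. The sequence is therefore $(\sigma,\tau)$-regular. For $\delta=0$ it satisfies $\Delta_n<0$, and for $\delta=h/\sqrt{2n}$ it satisfies $\sqrt n\Delta_n\to h$.

**Step 4: reduction.** Average over the table. With probability $1-O(1/n)$, the $n$ values $\tilde x_1/M$ lie in the interiors of distinct intervals, and all keys drawn by the runs are distinct. On this event:

- the values of $\vartheta$ at the observations are independent $\mathcal N(1,\sigma_0^2)$ variables;
- the gradient $\nabla\vartheta$ vanishes at every observation;
- each reported latent state uses a fresh $O_K$, and so is independent of the scores.

The data have the same law for both values of $\delta$. By (9) and (10), everything seen by the test can thus be simulated from (6) and independent noise, up to total variation error $O(1/n)$.

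The averaged null rejection probability is at most $\alpha+o(1)$. Otherwise, selecting a nearly worst good table for each $n$ would contradict the level assumption. By Step 1, the averaged power is at most $\Pi(\gamma_*)+o(1)$. For each $n$, select a good table whose power is at most the average over good tables. This gives the required sequence.

For part (a), uniform proportions have zero varentropy, so Lemma 2 lets us take $\gamma_*=b$. For part (b), use $g(t)=\mathbf 1\{t\ge T\}$. Steps 2–4 are unchanged, and the observed variables in (6) now have the same law for both values of $\delta$. ∎

### A.3 Proof of Proposition 1

Put $T'=\lfloor\log n/(\log\log n)^2\rfloor$ and $\epsilon_n=(\log n)^{-3}$. Repeat Section A.2 with latent dimension $T'$, using $\log T'\sim\ell$ in the definition of $g$.

Let $\mathsf A$ be symmetric with eigenvalues $\lambda_j=j\epsilon_n/T'$, $1\le j\le T'$. Choose its orthonormal eigenvectors so that each has first coordinate $T'^{-1/2}$. Replace the shift sampler by
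$$\zeta\mapsto\mathsf A\zeta+(I-\mathsf A^2)^{1/2}Z,\qquad Z\sim\mathcal N(0,I).$$
This chain is reversible for $\mathcal N(0,I)$ and has spectral gap $1-\epsilon_n$. Adding the key preserves both properties.

Start from $\mathcal N(\delta m/\tau_0,I)$. With $e_1$ the first coordinate vector, choose $m$ so that $b_t:=e_1^\top\mathsf A^{t-1}m$ equals $g(t)-1$ for $1\le t\le T'$. This is a Vandermonde system. The absolute coefficients of each Lagrange polynomial for the nodes $\lambda_j$ sum to at most $(2T'/\epsilon_n)^{T'}=n^{o(1)}$, so $\|m\|\le n^{o(1)}$.

The initial $\chi^2$-divergence is therefore $\exp(\delta^2\|m\|^2/\tau_0^2)-1=o(1)$. Moreover, $\delta|b_t|\le\delta\|m\|\epsilon_n^{t-1}\le C\rho^t$ for large $n$, which gives Assumption 1(b).

The sequence $b_t$ satisfies the linear recurrence with characteristic polynomial $\prod_j(X-\lambda_j)$. The absolute values of its nonleading coefficients sum to at most $\epsilon_n'=(1+\epsilon_n)^{T'}-1$. Summing the recurrence gives
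$$\sum_{t>T'}|b_t|\le\epsilon_n'\Big(T'+\sum_{t>T'}|b_t|\Big).$$
Since $T'\epsilon_n'\to0$, the left side is $o(1)$. Thus the actual mean profile $1+b_t$ differs from $g$ by $o(1)$ in $\ell^2(\mathbb N)$.

The noise $\xi_t$ is now stationary, with unit variance and lag-$u$ covariance in $[0,\epsilon_n^u]$. Assumption 1(c) holds and $\tau_n\to\tau$. Every covariance matrix of the noise is at least $\{1-2\epsilon_n/(1-\epsilon_n)\}I$, so (7) holds up to a factor $1+o(1)$. The change of profile has total squared norm $o(n)$ over the at most $Jn$ runs. Hence (8) still holds, and the rest of the proof is unchanged. ∎

## Appendix B. Auxiliary results

### B.1 Varentropy and logarithmic time

Let $j^*\sim\nu$, and let $Z$ be independent and uniform on $(0,1)$. Since $\mathrm{Var}(\log Z)=1$,
$$\min_c\sum_j\int_0^{\nu_j}(\log s-c)^2\,ds=\mathrm{Var}\{\log(\nu_{j^*}Z)\}=1+V(\nu).\tag{11}$$

*Proof of Lemma 1.* Take $\Lambda>1/\min_j\nu_j$ and $A_j=\lfloor\log(\Lambda\nu_j)/\log\beta\rfloor$, with $\nu$ in decreasing order. The weight $w_d$ is the total length of the parts of the intervals $(1,\beta^{A_j}]$ that lie in $(\beta^d,\beta^{d+1}]$. As $\beta\downarrow1$, we have $\beta^{A_j}\to\Lambda\nu_j$, and convergence of Riemann sums gives
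$$\mathcal E\to\frac1\Lambda\min_c\sum_j\int_1^{\Lambda\nu_j}(\log s-c)^2\,ds=\min_c\sum_j\int_{1/\Lambda}^{\nu_j}(\log s-c)^2\,ds.$$
Let $\Lambda\to\infty$ and apply (11). ∎

**Lemma 2.** *Let at most $J$ runs have lengths $m\nu_j$ and total length $m$. Then*
$$\min_c\Big\{\sum_j\sum_{t=1}^{m\nu_j}(\log t-c)^2\Big\}^{1/2}\le\sqrt{m\{1+V(\nu)\}}+2\sqrt J.$$

*Proof.* The inner sum equals $\int_0^{m\nu_j}(\log\lceil s\rceil-c)^2ds$. Moreover,
$$\int_0^\infty(\log\lceil s\rceil-\log s)^2ds\le2+\sum_{t\ge1}t^{-2}<4.$$
The triangle inequality and a rescaling of (11) prove the claim. ∎

### B.2 Adaptive observation of a Gaussian vector

The padding argument below is also used for adaptive composition in Gaussian differential privacy (Smith and Thakurta, 2022).

**Lemma 3.** *Let $Y\sim\mathcal N(m+\delta g,\Sigma)$, with $\Sigma$ nonsingular and $\delta\ge0$. A randomized test reveals coordinates adaptively. Suppose that its final set $\mathcal S$ always satisfies $g_{\mathcal S}^\top\Sigma_{\mathcal S}^{-1}g_{\mathcal S}\le\mathcal I$. Then*
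$$\Pr\nolimits_\delta(\mathrm{reject})\le\Phi\big(\Phi^{-1}\{\Pr\nolimits_0(\mathrm{reject})\}+\delta\sqrt{\mathcal I}\big).$$

*Proof.* Standardize each revealed coordinate by its conditional mean and variance given the past under $\delta=0$. Under $\delta$, the resulting innovation $Z_j$ is conditionally $\mathcal N(\delta d_j,1)$. The number $d_j$ depends only on the coordinates selected up to and including step $j$, so it is predictable. Cholesky factorization in the realized order gives $\sum_jd_j^2=g_{\mathcal S}^\top\Sigma_{\mathcal S}^{-1}g_{\mathcal S}$.

After the test stops, append one further observation of the same form, with its coefficient chosen to make $\sum_jd_j^2=\mathcal I$. Put $Z=\sum_jd_jZ_j$. The likelihood ratio of this enlarged experiment is $\exp(\delta Z-\delta^2\mathcal I/2)$. Successive conditioning gives $\mathbb E_0\exp(sZ-s^2\mathcal I/2)=1$ for every real $s$, so $Z\sim\mathcal N(0,\mathcal I)$ under the null. The Neyman–Pearson lemma gives the bound. ∎
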